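# The Sample Complexity of Alternating Layered Shadow Optimization Can Be Derived by Erasing Measurement Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating Layered Shadow Optimization (ALSO) trains a shallow variational quantum circuit on a classical computer, using classical shadows of the input state. Its main guarantee is that the number of state copies grows only logarithmically with the number of function evaluations. The existing proof rests on the shadow norm bound for local observables, which requires an analysis of the correlations between all pairs of Pauli strings. We give a short proof from first principles in which these correlations never appear. Erasing each qubit's measurement record with probability $1/4$ turns a shadow into a measurement of one uniformly random Pauli string, and averaging over the erasures restores the shadow. The guarantee then follows from Parseval's identity and Jensen's inequality, with the same constant and a smaller logarithmic factor.

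## Introduction

Running a near-term quantum device is expensive, and variational quantum algorithms (VQAs) run it many times. Given an input state $\rho$, an observable $O$ and a parameterized circuit $U(\boldsymbol\theta)$, a typical VQA optimizes

$$
f_{\rho,O}(\boldsymbol\theta)=\operatorname{tr}\big(O\,U(\boldsymbol\theta)\rho\,U(\boldsymbol\theta)^\dagger\big),
$$

and spends new copies of $\rho$ on every evaluation.

Basheer et al. (2022) showed that one batch of classical shadows can serve all evaluations when $U$ is an alternating layered ansatz of depth $d$ and $O=\sum_{i=1}^M O_i$ is a sum of 1-local terms. By their main result (their Theorem 2),

$$
T\ \ge\ \frac{4^{2d+1}}{\epsilon^2}\,M^2\max_i\|O_i\|_\infty^2\,\log\frac{2MC}{\delta}\tag{1}
$$

shadows estimate $C$ given values of $f_{\rho,O}$ to within $\epsilon$, with probability at least $1-\delta$.

This work gives a new proof of that result, which is simpler in two respects:

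1. *No shadow norm.* We compare the shadow estimator with an estimator that involves a single Pauli string. The square of the latter has no cross terms, so its mean, second moment and range take one line each. No result on classical shadows is assumed, not even unbiasedness.
2. *No term-by-term error analysis.* The same comparison handles the whole sum $\sum_i O_i$ at once. As a by-product, $M$ leaves the logarithm in Eq. (1), and $M\max_i\|O_i\|_\infty$ can be lowered to $\sum_i\|O_i\|_\infty$.

The original derivation tacitly needs $\epsilon<M\max_i\|O_i\|_\infty$. Our theorem covers this range and extends it by a factor of two, beyond which the estimation problem is trivial. We also show by an example that Eq. (1) is not sufficient without some restriction of this kind.

## Related Works

The proof of Basheer et al. (2022) uses a light cone argument, which we keep, to reduce the problem to a tail bound for $k$-local observables quoted from Sack et al. (2022). The difficulty lies in that bound. It is obtained from Bernstein's inequality together with unbiasedness, a bound on the range of the estimator and a bound on its variance. Zhao, Rubin, and Miyake (2021) analyze sample means of shadows in the same way.

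The variance bound, $4^k\|O\|_\infty^2$, is due to Huang, Kueng, and Preskill (2020, Proposition 3 of the arXiv version). They evaluate a third moment of the measurement ensemble for each pair of Pauli strings. They then regroup the resulting double sum by compatible measurement bases, and apply the triangle inequality and a weighted Cauchy–Schwarz inequality. Later work, such as that of West et al. (2024) on real shadows, follows the same route.

The other short arguments we know do not yield Eq. (1). The elementary analysis of Evans, Harper, and Flammia (2019) concerns individual Pauli strings, and the review of Elben et al. (2023) refers to Huang, Kueng, and Preskill for the general case. Learning the reduced states through the matrix Bernstein inequality (Huang et al. 2021) costs $12^k$ in place of $4^k$.

Several of our ingredients are borrowed. The comparison estimator is the Pauli sampling estimator of direct fidelity estimation (Flammia and Liu 2011; da Silva, Landon-Cardinal, and Poulin 2011), with uniform weights. Comparing an estimator with its conditional expectation is the Rao–Blackwell principle (Blackwell 1947), and Hoeffding (1963) transferred exponential moment bounds by convexity in a similar way. Our last step is the usual Bernstein–Chernoff calculation. What we believe to be new is the use of erasure to couple the two estimators. The probabilities of the erasure patterns are the normalized Cauchy–Schwarz weights of Huang, Kueng, and Preskill. Used as a coupling, they make the preceding pair computation unnecessary and control the mean and the exponential moments as well.

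## Background

### Preliminaries

We write $\|\cdot\|_\infty$ for the operator norm and $\log$ for the natural logarithm. An $n$-qubit observable $W$ is *$k$-local* if $W=\widetilde W\otimes\mathbb 1$, where $\widetilde W$ acts on a sub-register $A$ of $k$ qubits. The reduced state of $\rho$ on $A$ is $\rho_A$.

The $4^k$ Pauli strings $P\in\{\mathbb 1,X,Y,Z\}^{\otimes k}$ are orthogonal in the trace inner product and satisfy $\operatorname{tr}(P^2)=2^k$. Hence any Hermitian $V,V'$ on $k$ qubits obey Parseval's identity

$$
\sum_P\operatorname{tr}(VP)\operatorname{tr}(V'P)=2^k\operatorname{tr}(VV').\tag{2}
$$

### Classical shadows using Pauli basis measurements

On one copy of $\rho$, measure each qubit $q$ with an independent, uniformly random $B_q\in\{X,Y,Z\}$, obtaining $s_q\in\{\pm1\}$. By Born's rule, for every set $K$ of qubits,

$$
\mathbb E\Big[\prod_{q\in K}s_q\ \Big|\ B_1,\dots,B_n\Big]=\operatorname{tr}\Big(\rho_K\bigotimes_{q\in K}B_q\Big).\tag{3}
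$$

The projector observed on qubit $q$ is $\Pi_q=(\mathbb 1+s_qB_q)/2$, and the *classical shadow* is defined as

$$
\hat\rho=\bigotimes_{q=1}^n(3\Pi_q-\mathbb 1)=\bigotimes_{q=1}^n 2\Big(\tfrac14\,\mathbb 1+\tfrac34\,s_qB_q\Big).\tag{4}
$$

Each factor has trace one, and $\hat\rho$ determines the records $(s_q,B_q)$. We denote the average of $T$ independent shadows by $\hat\rho_T$.

## Alternating Layered Shadow Optimization

### Alternating Layered Ansatz

Place an even number $n$ of qubits on a cycle. The ansatz of depth $d\ge1$ is $U(\boldsymbol\theta)=L_d\cdots L_1$. The layer $L_j$ applies parameterized two-qubit gates to the $n/2$ disjoint pairs $(j,j+1),(j+2,j+3),\dots$, with labels taken modulo $n$. The form of the gates is arbitrary.

Let $W_O(\boldsymbol\theta)=U(\boldsymbol\theta)^\dagger O\,U(\boldsymbol\theta)$, so that $f_{\rho,O}(\boldsymbol\theta)=\operatorname{tr}(W_O(\boldsymbol\theta)\rho)$. ALSO estimates this value by

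$$
\hat f_{\rho,O}(\boldsymbol\theta)=\operatorname{tr}\big(W_O(\boldsymbol\theta)\hat\rho_T\big).
$$

### Method

The idea is to read the coefficients $\frac14$ and $\frac34$ in Eq. (4) as the probabilities of erasing and keeping a record. The erasures belong to the analysis only, and the algorithm is unchanged.

**Lemma 1.** *Let $W=\sum_iW_i$, where the $W_i$ are $k$-local observables with $\sum_i\|W_i\|_\infty\le1$. There is a real random variable $R$, depending on $\hat\rho$ and on independent auxiliary randomness, such that*

$$
\mathbb E[R\mid\hat\rho]=\operatorname{tr}(W\hat\rho),\qquad
\mathbb E R=\operatorname{tr}(W\rho),\qquad
\mathbb E R^2\le4^k,\qquad |R|\le4^k.
$$

*Proof.* Suppose first that $W=\widetilde W\otimes\mathbb 1$ is a single term of norm one, acting on a sub-register $A$ of $k$ qubits. Independently for each $q\in A$, set

$$
(\xi_q,P_q)=\begin{cases}(1,\mathbb 1)&\text{with probability }1/4,\\ (s_q,B_q)&\text{with probability }3/4.\end{cases}
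$$

Let $\xi=\prod_{q\in A}\xi_q$ and $P=\bigotimes_{q\in A}P_q$, and define

$$
R=2^k\,\xi\operatorname{tr}(\widetilde WP).
$$

Averaging $2\xi_qP_q$ over the erasure gives the $q$th factor of Eq. (4). The erasures are independent and the factors outside $A$ have trace one, so $\mathbb E[R\mid\hat\rho]=\operatorname{tr}(W\hat\rho)$.

Since $\frac34\cdot\frac13=\frac14$, the string $P$ is uniform over all $4^k$ Pauli strings. Eq. (3), applied to the set of kept qubits, gives $\mathbb E[\xi\mid P]=\operatorname{tr}(\rho_AP)$. By Eq. (2) and $\xi^2=1$,

$$
\begin{aligned}
\mathbb E R&=2^{-k}\sum_P\operatorname{tr}(\widetilde WP)\operatorname{tr}(\rho_AP)=\operatorname{tr}(W\rho),\\
\mathbb E R^2&=\sum_P\operatorname{tr}(\widetilde WP)^2=2^k\operatorname{tr}(\widetilde W^2)\le4^k.
\end{aligned}
$$

Also $|R|\le4^k$, because $\widetilde WP$ is a $2^k\times2^k$ matrix of norm one.

For a general sum, independently choose the index $i$ with probability $\|W_i\|_\infty$ and use the variable constructed for $W_i/\|W_i\|_\infty$. With the remaining probability, set $R=0$. The two identities follow by linearity, and the two bounds hold for each choice. ∎

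### Sample complexity

As in the original theorem, the parameter tensors are arbitrary and are fixed independently of the shadows.

**Theorem 1.** *Let $U$ be an alternating layered ansatz of depth $d$, let $\rho$ be an $n$-qubit state, and let $O=\sum_{i=1}^MO_i$ be a sum of 1-local observables. Let $\Lambda\ge\sum_i\|O_i\|_\infty$, $0<\epsilon\le2\Lambda$ and $0<\delta<1$. For any $\boldsymbol\theta^{(1)},\dots,\boldsymbol\theta^{(C)}$ and any integer*

$$
T\ \ge\ \frac{4^{2d+1}}{\epsilon^2}\,\Lambda^2\log\frac{2C}{\delta},\tag{5}
$$

*we have*

$$
\operatorname{Prob}\Big(\big|f_{\rho,O}(\boldsymbol\theta^{(c)})-\hat f_{\rho,O}(\boldsymbol\theta^{(c)})\big|\le\epsilon\ \text{ for all }c\Big)\ \ge\ 1-\delta.
$$

*Proof.* Dividing $O$ and $\epsilon$ by $\Lambda$, we may assume $\Lambda=1$ and $\epsilon\le2$. Fix one of the tensors $\boldsymbol\theta$. Write $W,f,\hat f$ for $W_O,f_{\rho,O},\hat f_{\rho,O}$ at $\boldsymbol\theta$, and put $v=4^{2d}$.

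When an operator supported on an arc of the cycle is conjugated by a layer, the gates that miss the arc cancel. A single qubit therefore grows to at most two, and any arc gains at most one qubit at each end. So each $W_{O_i}(\boldsymbol\theta)$ acts on at most $2d$ qubits, and by unitarity its norm is $\|O_i\|_\infty$. Lemma 1 thus applies to $W$ with $k=\min(2d,n)$.

For $|x|\le1$ we have $e^x\le1+x+x^2$, since $\sum_{j\ge2}1/j!<1$. For $|\lambda|\le1/v$, conditional Jensen's inequality and Lemma 1 now give

$$
\mathbb E\,e^{\lambda\operatorname{tr}(W\hat\rho)}\ \le\ \mathbb E\,e^{\lambda R}\ \le\ 1+\lambda f+\lambda^2v\ \le\ e^{\lambda f+\lambda^2v}.
$$

The $T$ shadows are independent. By Markov's inequality, for either sign and $0<\lambda\le1/v$,

$$
\operatorname{Prob}\big(\pm(\hat f-f)>\epsilon\big)\ \le\ e^{-T\lambda\epsilon}\,\mathbb E\,e^{\pm T\lambda(\hat f-f)}\ \le\ e^{-T(\lambda\epsilon-\lambda^2v)}.\tag{6}
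$$

Take $\lambda=\epsilon/(2v)$. The right side becomes $e^{-T\epsilon^2/(4v)}$, which is at most $\delta/(2C)$ by Eq. (5). A union bound over the two signs and the $C$ tensors completes the proof. ∎

With $\Lambda=M\max_i\|O_i\|_\infty$, Eq. (1) implies Eq. (5), and we recover the theorem of Basheer et al. (2022).

The ansatz enters only through the size of its light cones. For any circuit and observable such that each $W_{O_i}(\boldsymbol\theta)$ is $k$-local, the same proof works with $4^{k+1}$ in place of $4^{2d+1}$. In particular, it also proves the tail bound of Sack et al. (2022).

### The range of the precision

This subsection is not needed for the proof. It explains why the condition $\epsilon\le2\Lambda$ appears.

The original statement allows every $\epsilon\in(0,1)$, whatever the norms of the $O_i$. Its derivation, however, applies the normalized tail bound at precision $\epsilon/(M\max_i\|O_i\|_\infty)$, and that bound assumes a precision below one. With no restriction on this ratio, the statement is false.

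To see this, take $n=6$ and $d=3$. Use CNOT gates $1\to2$ and $6\to5$ in the first layer, $2\to3$ and $5\to4$ in the second, and $4\to3$ in the third, with identities elsewhere. This circuit writes the parity of all six bits on qubit 3, so $U^\dagger Z_3U=Z^{\otimes6}$. Let $\rho$ be maximally mixed, and set

$$
O=10^{-3}Z_3,\qquad M=C=1,\qquad \epsilon=0.7,\qquad \delta=10^{-3}.
$$

The right side of Eq. (1) is below $0.26$, so $T=1$ is allowed. With probability $1/729>\delta$, all six qubits are measured in the $Z$ basis. In that event $|\hat f-f|=3^6\cdot10^{-3}>\epsilon$.

The excluded range needs no estimation. Since $|f_{\rho,O}|\le\Lambda$, clipping $\hat f_{\rho,O}$ to $[-\Lambda,\Lambda]$ never increases the error and makes it at most $2\Lambda$. The clipped estimator therefore satisfies Theorem 1 for every $\epsilon>0$. For the unclipped estimator and $\epsilon>2\Lambda$, taking $\lambda=1/v$ in Eq. (6) shows that $T\ge2\cdot4^{2d}(\Lambda/\epsilon)\log(2C/\delta)$ suffices.

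## Applications

Basheer et al. (2022) apply ALSO to state preparation and to the quantum autoencoder. In both problems, the observable is the average of the single-qubit projectors $|0\rangle\langle0|$ over a register. We may thus take $\Lambda=1$, and

$$
T\ \ge\ \frac{4^{2d+1}}{\epsilon^2}\log\frac{2C}{\delta}
$$

copies suffice for all $\epsilon,\delta\in(0,1)$. For fixed $d$ and $C$, this number does not depend on the size of the register.

## Conclusion and Future direction

A Pauli shadow is the conditional average of a much simpler estimator, which measures one uniformly random Pauli string. This observation gives the sample complexity of ALSO without any computation of correlations between Pauli estimates. It would be interesting to find similar couplings for shadows taken with shallow entangling circuits, where those correlations are harder to compute.
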